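# THE PRICE OF BLIND FAIRNESS ON EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained without demographic information may have a larger worst-group risk than the minimax fair model trained with it. For Blind Pareto Fairness (BPF), Martinez et al. (2021) bounded this *price* by the gap $\Delta$ between the optimal subgroup-robust risk and the optimal average risk. We determine how far any other method can improve on BPF and on this bound. We work at the population level, allow all measurable predictors, and take the worst case over partitions with minimum group size $\rho\le 1/2$.

On every distribution with $K$ labels, every classifier has price $\Omega(\Delta/\log(K/\Delta))$ under cross-entropy and $\Omega(\min\{\Delta^2,\Delta/K\})$ under the Brier score. The price of BPF is always within a factor $O(\log K)$ of the smallest possible under cross-entropy, $O(K)$ under the Brier score, and $O(d)$ in $d$-dimensional least squares regression. All three orders are attained for every $\rho$. For both classification losses, the better of BPF and one other standard predictor is optimal up to an absolute constant.

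## 1 INTRODUCTION

Minimax fairness asks for the model whose worst-served group has the smallest risk (Martinez et al. (2020); Diana et al. (2021)). When the groups are unknown, one can instead protect every subpopulation above a given size (Hashimoto et al. (2018); Martinez et al. (2021)). This protection has a cost, because the model guards against groups that may never be of interest.

Martinez et al. (2021) measure the cost by comparing their BPF predictor, on the true partition, with the minimax predictor for that partition. Their Lemma 3.3 shows that the difference in worst-group risk is at most $\Delta=R^*-R_0$. Here $R^*$ is the optimal subgroup-robust risk and $R_0$ is the optimal average risk.

The lemma does not say how much of this cost comes from blindness and how much comes from BPF. The method was not designed to make the difference small, and on small enough groups it returns the uniform classifier. One might therefore expect a method aimed at the price itself to do much better, at least on favorable distributions.

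**Main Contributions.** We answer this question on every distribution, up to absolute constants. All results are for population risks, the class of all measurable predictors, and minimum group size $\rho\le1/2$. The price of a predictor is taken over the worst admissible partition.

We first prove a converse to Lemma 3.3 that holds for every classifier, and we identify its sharp dependence on $\Delta$ and on the number of labels $K$ (Theorem 4.1).

We then show that the largest factor by which the price of BPF can be improved is $\Theta(\log K)$ for cross-entropy, $\Theta(K)$ for the Brier score, and $\Theta(d)$ for least squares in $\mathbb R^d$ (Theorem 4.2). For binary classification and scalar regression, no blind method beats BPF by more than a constant factor on any distribution. Neither average risk minimization nor minimax regret optimization has this property under the binary Brier score.

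Finally, we remove the dependence on $K$ (Theorem 4.3). It suffices to take the better of BPF and the average risk minimizer under the Brier score, and the better of BPF and minimax regret optimization under cross-entropy.

## 2 RELATED WORK

Fairness without demographics has been approached through distributionally robust optimization (DRO) (Hashimoto et al. (2018)), adversarial reweighting (Lahoti et al. (2020)), and BPF. The BPF objective is the conditional value at risk (CVaR) of the loss (Rockafellar & Uryasev (2000)). Papadaki et al. (2024) interpolate between this objective and the average risk, and prove convergence and excess risk guarantees. For deterministic classifiers under the zero-one loss, average risk minimization already optimizes the robust objective (Hu et al. (2018); Zhai et al. (2021)). These results concern the robust objective itself. We know of no earlier converse to Lemma 3.3 that holds on every distribution.

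Two other lines of work compare a model with a better informed one. Agarwal & Zhang (2022) introduce minimax regret optimization (MRO) and show that DRO can have poor regret when noise levels differ. Our Example 5.1 exploits the same effect. Krishnaswamy et al. (2021) give best-effort guarantees for all groups. In both works, each group is compared with the best model for that group alone. The benchmark of Lemma 3.3 must serve all groups of a partition at once, and this can reverse the ranking of DRO and MRO (Example 5.3). Hou & Zhang (2024) study a different cost of blindness, that of meeting fairness constraints without the sensitive attribute at prediction time.

Our proofs use the saddle point relation between robust prediction and maximum entropy (Grünwald & Dawid (2004)). Example 5.2 uses the normalized maximum likelihood construction of Shtarkov (1987).

## 3 PROBLEM FORMULATION

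### 3.1 BLIND PARETO FAIRNESS

Let $(X,Y)\sim P$ and fix $0<\rho\le1/2$. In classification there are $K\ge2$ labels, and label $y$ is identified with the basis vector $e_y$. We consider three losses.

- **Cross-entropy (CE):** $\ell_h=-\log h_Y(X)$, with $h(X)$ in the simplex.
- **Least squares:** $\ell_h=\|Y-h(X)\|^2$, with $Y\in\mathbb R^d$ and $E\|Y\|^2<\infty$.
- **Brier score (BS):** least squares on the labels, with $d=K$. Projection onto the simplex never increases this loss, so allowing values in $\mathbb R^K$ changes none of the optimal values below.

A predictor is any measurable $h$ with finite risk. The uniform classifier $\bar h$ has constant loss $\bar R$, equal to $\log K$ for CE and $1-1/K$ for BS.

Write $R_Q(h)=E_Q\ell_h$ and $R(h)=R_P(h)$. The risk $R_Q$ is minimized by $\eta_Q=E_Q[Y\mid X]$. The excess risk of $h$ is $E_Q\mathrm{KL}(\eta_Q\|h)$ for CE and $E_Q\|\eta_Q-h\|^2$ otherwise. We call $\eta=\eta_P$ the *baseline* and set $R_0=R(\eta)$.

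A partition is a finitely valued random variable $A$, specified by $p(A\mid X,Y)$. It is *admissible* if each value has probability at least $\rho$. The conditional laws of its groups lie in
$$\mathcal Q=\{Q \text{ a probability measure}: Q\le P/\rho\}.$$
Conversely, every $Q\in\mathcal Q$ forms an admissible partition with its complement $Q^c=(P-\rho Q)/(1-\rho)$. We call the elements of $\mathcal Q$ *groups*, and define
$$\mathrm{CVaR}(f)=\max_{Q\in\mathcal Q}E_Qf,\qquad R^*=\min_h\mathrm{CVaR}(\ell_h),\qquad \Delta=R^*-R_0 .$$

BPF selects a Pareto efficient minimizer of $\mathrm{CVaR}(\ell_h)$. We let $h^*$ denote *any* minimizer. Our upper bounds hold for all of them, and the minimizer is unique in the example showing that these bounds are tight.

### 3.2 THE PRICE OF BLINDNESS

For an admissible partition $A$ with group risks $R_a$, let $\hat R(A)=\inf_g\max_aR_a(g)$. As in Lemma 3.3, the benchmark $g$ is chosen knowing $A$ but takes only $X$ as input. The *price* of $h$ and the optimal price are
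$$\Pi(h)=\sup_{A\text{ admissible}}\Big[\max_aR_a(h)-\hat R(A)\Big],\qquad \Pi^*=\inf_h\Pi(h).$$
The infimum allows full knowledge of $P$ and $\rho$. Only the partition is hidden. We also use the MRO objective
$$M(h)=\sup_{Q\in\mathcal Q}\big[R_Q(h)-R_Q(\eta_Q)\big],\qquad M^*=\inf_hM(h).$$

We have $R_0\le\hat R(A)\le R^*$, and $\hat R(A)$ is at least the optimal risk of each of its groups. Therefore
$$\Pi(h^*)\le\Delta,\qquad \Pi(h)\le M(h).\tag{1}$$
The first inequality is the bound of Martinez et al. (2021). Taking $A$ independent of $(X,Y)$, and then taking the partitions $(Q,Q^c)$, gives
$$R(h)\le R_0+\Pi(h),\qquad \mathrm{CVaR}(\ell_h)\le R^*+\Pi(h).\tag{2}$$

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, independent of $P,\rho,K$ and $d$.

## 4 MAIN RESULTS

We begin with the converse to Lemma 3.3. For $0<t\le\bar R$ define the increasing function
$$\Phi(t)=\begin{cases}t/\log(K/t)&\text{for CE},\\ \min\{t^2,\ t/K\}&\text{for BS},\end{cases}$$
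and set $\Phi(0)=0$. Since $\log K\le K/e$, we have $\Phi(t)\le t$ in both cases.

**Theorem 4.1.** *Let the loss be CE or BS, and let $\rho\le1/2$. For every distribution,*
$$\Pi^*\gtrsim\min\{\Delta,\Phi(R^*)\}\ge\Phi(\Delta).$$
*Conversely, for every $K$, every $\rho\le1/2$ and every $0<t\le\bar R/16$, some distribution has $\Delta=t$ and $\Pi^*\le48\,\Phi(t)$.*

In particular, suppose that the labels are binary and $R^*$ is bounded below by a positive constant, as it is whenever BPF returns the uniform classifier. Then every classifier pays a constant fraction of the bound in Lemma 3.3 on some partition.

When $R^*$ is small, the optimal price can be far below $\Delta$. The next theorem shows that, for a fixed number of labels, the actual price of BPF then falls with it.

**Theorem 4.2.** *Let $\rho\le1/2$. For every distribution and every minimizer $h^*$,*
$$\Pi(h^*)\lesssim\Pi^*\cdot\begin{cases}\log K&\text{for CE},\\ K&\text{for BS},\\ d&\text{for least squares in }\mathbb R^d.\end{cases}$$
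*Conversely, for every $\rho\le1/2$, the supremum of $\Pi(h^*)/\Pi^*$ over distributions with $\Pi^*>0$ is at least $e(1-\rho)\log K$, $(1-\rho)(K-1)$ and $(1-\rho)d$, respectively.*

BPF can thus be improved substantially only when there are many labels or outputs. In classification, a known method then supplies the whole improvement, up to a constant.

**Theorem 4.3.** *Let $\rho\le1/2$. For every $K$, every distribution and every minimizer $h^*$,*
$$\Pi^*\asymp\min\{\Delta,\ \Pi(\eta)\}\quad\text{for BS},\qquad\qquad \Pi^*\asymp\min\{\Pi(h^*),\ M^*\}\quad\text{for CE}.$$

The proofs share one idea. Suppose that $h$ has price much smaller than $\Delta$. A group on which $h$ has high risk leaves slack in the rest of the population, and an informed learner can spend that slack on the group. So $h$ must be almost stationary for *every* such group.

We obtain many such groups by perturbing one of them in two opposite directions, since one of the two perturbations does not lower the risk. Stationarity for all of them bounds the label noise in the worst-case group of BPF. That noise in turn bounds how much worse $h^*$ can be than $h$ on any group.

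The converse parts of Theorems 4.1 and 4.2 are proved in Section 5. All other proofs are in the Supplementary Material.

## 5 EXAMPLES

**Example 5.1 (a noisy input and an almost clean input).** Let $0<s\le1$ and $0\le\tau\le 1$. Input $x_1$ has probability $\rho s$ and a uniform label. Input $x_0$ has the remaining probability and label distribution $(1-\tau)e_1+\tau\bar h$.

We first bound $M(\eta)$. The contribution of $x_0$ is at most $1/\rho$ times the conditional risk of $\eta$ there. This vanishes at $\tau=0$ and as $\tau\to0$. If a group gives $x_1$ mass $q$ and conditional label law $p$, then $qp_y\le s/K$ for all $y$. Hence $x_1$ contributes
$$q\|p-\bar h\|^2\le q\|p\|^2\le s/K\quad\text{(BS)},\qquad q\,\mathrm{KL}(p\|\bar h)\le q\log(1/q)\le1/e\quad\text{(CE)}.$$

Take $s=1$ and $\tau>0$. Consider the measure with mass $\rho/K$ on each $(x_1,y)$ and $(1-\rho)\tau/K$ on each $(x_0,y)$. It is at most $P$ and has total mass at least $\rho$, so its normalization is a group. This group has uniform labels at both inputs. Thus $\bar h$ is the unique CVaR minimizer, and (2) gives
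$$\Pi(h^*)\ge\bar R-R_0\longrightarrow(1-\rho)\bar R\qquad(\tau\to0).$$
Since $\Pi^*\le M(\eta)$, this proves the converse in Theorem 4.2 for CE and BS. For regression, embed the simplex with $K=d+1$ vertices isometrically in $\mathbb R^d$.

Now take $\tau=0$ under BS. The baseline has CVaR equal to $s\bar R$, and no predictor does better on a group of size $\rho$ containing all of $x_1$. Hence $\Delta=(1-\rho)s\bar R\ge s/4$ and
$$\Pi^*\le s/K\le4\Delta/K.\tag{3}$$

**Example 5.2 (rare labels).** Let there be a single input. For $0<s\le1-1/K$, put
$$p_s=\Big(1-s,\ \tfrac s{K-1},\ \dots,\ \tfrac s{K-1}\Big),\qquad P=p_{\rho s}.$$
Let $H(s)$ be the optimal risk under $p_s$, an increasing concave function. The group $p_s$ contains all the mass of labels $2,\dots,K$, and these labels have the largest loss under the prediction $p_s$. Therefore $R^*=H(s)$ and
$$\Delta=H(s)-H(\rho s)\ge H(s)-H(s/2).$$

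Under BS, $H(s)=2s-Ks^2/(K-1)$, so $\Delta\ge s/4$. Every group gives the rare labels total mass at most $s$. Hence
$$\Pi^*\le M(e_1)\le2s^2\le32\Delta^2.\tag{4}$$

Under CE, put $r=(K-1)/s\ge K$. Then
$$\Delta\ge\tfrac s4H'\big(\tfrac{3s}4\big)=\tfrac s4\log\big(\tfrac r3+r(1-s)\big)\ge\tfrac s4\log\big(\tfrac r3+1\big)\ge\tfrac s8\log r .$$
It follows that $K/\Delta\le16r/\log2\le r^6$, so $\Phi(\Delta)\ge s/48$. The prediction $h=(1,\frac s{K-1},\dots,\frac s{K-1})/(1+s)$ satisfies $Q\le(1+s)h$ for every group. Hence
$$\Pi^*\le M(h)\le\log(1+s)\le48\,\Phi(\Delta).\tag{5}$$

In each of (3), (4) and (5), $\Delta$ is continuous in $s$, tends to zero with $s$, and reaches at least $\bar R/16$. This proves the converse in Theorem 4.1.

**Example 5.3 (the baseline and MRO can be arbitrarily far from optimal).** Take BS, two labels, one input, $\rho=1/2$ and $P(Y=e_1)=1/2-\tau$. The groups give $e_1$ any probability in $[0,1-2\tau]$. The baseline predicts the midpoint, so it is also the unique minimizer of $M$.

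Its risk on the group at the right endpoint is $1/2+2\tau-6\tau^2$, while $R^*\le1/2$ and $R_0=1/2-2\tau^2$. By (1) and (2),
$$\Pi(\eta)\ge2\tau-6\tau^2,\qquad \Pi(h^*)\le2\tau^2 .$$
The ratio is unbounded as $\tau\to0$.

**Example 5.4 (convexity of the class is not enough).** In Example 5.1 take $K=2$, $s=1$ and $\tau>0$. Restrict both the blind learner and the benchmark to the convex class $\{h:h(x_1)=\bar h\}$. Input $x_1$ no longer contributes to any regret, so the price of the baseline tends to zero with $\tau$. Both $\Delta$ and the price of BPF still tend to $(1-\rho)\bar R$. Theorems 4.1 and 4.2 therefore do not extend to arbitrary convex classes.

## 6 DISCUSSION

With binary labels or scalar targets and unrestricted predictors, the price of BPF is due to blindness itself, up to a constant factor. This holds even when BPF returns the uniform classifier. A larger reduction requires information that rules out some partitions. With many labels, a factor of order $\log K$ or $K$ can be due to BPF, and Theorem 4.3 identifies a predictor that recovers it.

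Our constants are large, and we have not optimized them. The results concern exact population optima. They do not cover estimation error, or the computation needed to choose between the two candidates in Theorem 4.3. The sharp constant for binary labels remains open.

## A SUPPLEMENTARY MATERIAL

### A.1 THE WORST-CASE GROUP OF BPF

A minimizer $h^*$ exists because $h\mapsto\mathrm{CVaR}(\ell_h)$ is convex, is lower semicontinuous in $L^2(P_X)$ by Fatou's lemma, and has bounded sublevel sets.

**Lemma A.1.** *For every minimizer $h^*$ there are $Q^*\in\mathcal Q$ and $\lambda\ge0$ such that:*

*(a) $h^*=\eta_{Q^*}$ holds $Q^*$-almost surely, and $R_{Q^*}(g)\ge R_{Q^*}(h^*)=R^*$ for all $g$;*

*(b) $\ell_{h^*}\ge\lambda$ holds $Q^*$-almost surely, and $Q^*=P/\rho$ on $\{\ell_{h^*}>\lambda\}$;*

*(c) $R(h^*)\le\rho R^*+(1-\rho)\lambda\le R_0+\lambda$;*

*(d) $\Pi(h^*)\le\Pi(h)+\lambda+E_{Q^*}(\ell_{h^*}-\ell_h)_+$ for every $h$.*

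*Proof.* We use the minimax theorem of Fan (1953). If a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then $\max\inf=\inf\max$. The densities of groups form a weak-\* compact convex subset of $L^\infty(P)$, so some $Q^*$ has $\inf_gR_{Q^*}(g)=R^*$. Since $R_{Q^*}(h^*)\le\mathrm{CVaR}(\ell_{h^*})=R^*$, this gives (a).

It also shows that $Q^*$ maximizes $E_Q\ell_{h^*}$. By the Neyman–Pearson lemma, (b) holds with $\lambda$ a $(1-\rho)$-quantile of $\ell_{h^*}$.

By (b), the loss of $h^*$ is at most $\lambda$ on the complement group of $Q^*$. Together with $\rho R^*\le\rho R_{Q^*}(\eta)\le R_0$, this gives (c).

For (d), the definition of the price gives $\Pi(h^*)\le\Pi(h)+\mathrm{CVaR}(\ell_{h^*}-\ell_h)$. Losses are nonnegative, so
$$\ell_{h^*}-\ell_h\le\lambda+(\ell_{h^*}-\ell_h)_+\mathbf 1\{\ell_{h^*}>\lambda\}.$$
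On the event in the indicator, every group is at most $Q^*$ by (b). ∎

For a simplex-valued $h^*$, let $m(x)$ be a most likely label and write
$$u(x)=1-h^*_{m(x)}(x),\qquad V=E_{Q^*}u=Q^*(Y\ne m(X)).$$
By (a), the label $m(x)$ has positive conditional probability under $Q^*$. By (b), its loss is therefore at least $\lambda$. Thus, $Q^*$-almost surely,
$$\lambda\le-\log(1-u)\quad\text{(CE)},\qquad\qquad\lambda\le2u^2\quad\text{(BS)}.\tag{6}$$

### A.2 CONSEQUENCES OF A SMALL PRICE

**Lemma A.2.** *For all predictors $h,g$ and all $Q\in\mathcal Q$,*
$$\Pi(h)\ge R_Q(h)-\max\{R_Q(g),R(g),R(h)\}.$$

*Proof.* Call the maximum $r$. Since $\Pi\ge0$, we may assume $r<R_Q(h)$. By dominated convergence, $R_Q$ is continuous on the segment from $h$ to $g$, so some $g'$ on it has $R_Q(g')=r$. Convexity gives $R(g')\le r$. As $P=\rho Q+(1-\rho)Q^c$, also $R_{Q^c}(g')\le r$. The partition $(Q,Q^c)$ therefore has $\hat R\le r$. ∎

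Fix $\varepsilon>\Pi^*$ and a predictor $h$ with $\Pi(h)\le\varepsilon$. By (2),
$$R(h)-R_0\le\varepsilon,\qquad R_{Q^*}(h)-R^*\le\varepsilon.\tag{7}$$
We bound the quantities in the three theorems in terms of $\varepsilon$, and then let $\varepsilon\downarrow\Pi^*$. Each of these quantities is at most $\Delta$, so there is nothing to prove if $\Delta\le20\varepsilon$. **From now on we assume $\Delta>20\varepsilon$.**

Call a group $Q$ *high-risk* if $R_Q(h)\ge R^*-\Delta/2$. In particular, $Q^*$ is high-risk. Since $\Delta/2-4\varepsilon>\varepsilon$, Lemma A.2 gives
$$Q\text{ high-risk and }R(g)\le R_0+4\varepsilon\quad\Longrightarrow\quad R_Q(h)-R_Q(g)\le\varepsilon.\tag{8}$$

**Lemma A.3.** *Let $\phi$ and $b\ge0$ be integrable functions of $(X,Y)$, and let $B>0$. Suppose that for both values $t=\pm\sqrt{\varepsilon/B}$ there is a predictor $g_t$ with $\ell_{g_t}\le\ell_h-t\phi+t^2b$.*

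*(a) If $Q$ is high-risk and $B\ge\max\{E_Pb,E_Qb\}$, then $|E_Q\phi|\le2\sqrt{\varepsilon B}$.*

*(b) If $B\ge E_Pb+E_{Q^*}b$, then $\min_{c\in\mathbb R}E_{Q^*}|\phi-c|\le16\sqrt{\varepsilon B}$.*

*Proof.* (a) We have $R(g_t)+R(g_{-t})\le2R(h)+2\varepsilon\le2R_0+4\varepsilon$. Each term is at least $R_0$, so each is at most $R_0+4\varepsilon$. By (8), $tE_Q\phi-\varepsilon\le\varepsilon$ for both signs of $t$.

(b) Let $c$ be a median of $\phi$ under $Q^*$. Let $\psi=\operatorname{sign}(\phi-c)$, with its value on $\{\phi=c\}$ chosen in $[-1,1]$ so that $E_{Q^*}\psi=0$. Define the probability measures
$$Q_0=\tfrac12(Q^*+P),\qquad dQ_\pm=dQ_0\pm\tfrac14\psi\,dQ^* .$$
All three are at most $\frac34Q^*+\frac12P$. Since $\rho\le1/2$, they are groups, and $b$ has mean at most $B$ under each.

The group $Q_0$ is high-risk because $R_{Q_0}(h)\ge(R^*+R_0)/2$. It is the average of $Q_+$ and $Q_-$, so one of these, say $Q'$, is high-risk too. By (a),
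$$\tfrac14E_{Q^*}|\phi-c|=|E_{Q'}\phi-E_{Q_0}\phi|\le4\sqrt{\varepsilon B}.\qquad∎$$

### A.3 THEOREMS 4.1 AND 4.2 FOR SQUARED LOSSES

For a square integrable function $v$ of $X$ with values in $\mathbb R^d$, write
$$\|v\|_Q^2=E_Q\|v\|^2,\qquad S(v)=\|v\|_P^2+\|v\|_{Q^*}^2,\qquad L_v(Q)=E_Q\langle Y-h,v\rangle .$$
In this notation, (7) says that $\|h-\eta\|_P^2\le\varepsilon$ and $\|h-h^*\|_{Q^*}^2\le\varepsilon$. Let $\odot$ denote the coordinatewise product. Say that $\kappa\ge1$ is *valid* for a group $Q$ if $R_Q(h)\ge R^*-\kappa\Delta$.

**Lemma A.4.** *For every such $v$, and every $\kappa$ valid for $Q$,*
$$E_{Q^*}|\langle Y-h^*,v\rangle|\le16\sqrt{\varepsilon S(v)},\tag{9}$$
$$E_{Q^*}\|(Y-h^*)\odot v\|\le21\sqrt{\varepsilon S(v)},\tag{10}$$
$$|L_v(Q)|\le4\kappa\sqrt{\varepsilon\big(S(v)+\|v\|_Q^2/\kappa\big)}.\tag{11}$$

*Proof.* We may assume $S(v)>0$. Use Lemma A.3 with $g_t=h+tv$, $\phi=2\langle Y-h,v\rangle$ and $b=\|v\|^2$.

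Under $Q^*$ we have $2\langle Y-h^*,v\rangle=\phi-E_{Q^*}[\phi\mid X]$. Its mean absolute value is at most $2E_{Q^*}|\phi-c|$ for every $c$. So part (b) gives (9).

Apply (9) to $\xi\odot v$ and average over a standard Gaussian vector $\xi$. We have $E_\xi|\langle z,\xi\odot v\rangle|=\sqrt{2/\pi}\,\|z\odot v\|$ and $E_\xi S(\xi\odot v)=S(v)$. Jensen's inequality gives (10).

For (11), put $\theta=1/(2\kappa)$ and $B=S(v)+\|v\|_Q^2/\kappa$. Both $Q^*$ and $(1-\theta)Q^*+\theta Q$ are high-risk. By part (a), $|L_v|\le\sqrt{\varepsilon B}$ on both. Linearity gives $\theta|L_v(Q)|\le2\sqrt{\varepsilon B}$. ∎

**Proof of Theorem 4.2 for BS and least squares.** Take $v=(1,\dots,1)$ in (10). By Lemma A.1(b), $\sqrt\lambda\le21\sqrt{2d\varepsilon}$, so
$$\lambda\lesssim d\varepsilon.\tag{12}$$
Next take $v=h-h^*$. By (7) and Lemma A.1(c),
$$S(v)\le2\|h-\eta\|_P^2+2\|h^*-\eta\|_P^2+\varepsilon\le3\varepsilon+2\lambda .$$
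Also $(\ell_{h^*}-\ell_h)_+\le2|\langle Y-h^*,v\rangle|$. Lemma A.1(d) and (9) now give
$$\Pi(h^*)\le\varepsilon+\lambda+32\sqrt{\varepsilon(3\varepsilon+2\lambda)}\lesssim d\varepsilon.\qquad∎$$

**Proof of Theorem 4.1 for BS.** Choose $h^*$ simplex-valued. Since $u\le1-\|h^*\|^2\le2u$ and $R^*=1-\|h^*\|_{Q^*}^2$,
$$V\le R^*\le2V.\tag{13}$$
Let $U=\{u>1/2\}$. Taking $v=e_{m(X)}$ in (9) gives
$$E_{Q^*}[u\mathbf 1_{U^c}]\le2E_{Q^*}[u(1-u)]\le16\sqrt{2\varepsilon}.$$

We claim that $Q^*(U)\lesssim K\varepsilon$. If $\lambda>1/4$, this follows from (12) and $Q^*(U)\le1$. Suppose $\lambda\le1/4$. On $U$, every label has $\|Y-h^*\|\ge u>1/2$, so $P(U)=\rho Q^*(U)$ by Lemma A.1(b). Taking $v=\mathbf 1_U\cdot(1,\dots,1)$ in (10) gives
$$\tfrac12Q^*(U)\le21\sqrt{2K\varepsilon\,Q^*(U)},$$
which proves the claim.

By (13), $R^*\lesssim\sqrt\varepsilon+K\varepsilon$. Hence $\Phi(R^*)\lesssim\varepsilon$. ∎

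### A.4 THEOREMS 4.1 AND 4.2 FOR CROSS-ENTROPY

**Lemma A.5.** *Under CE, $V\le2^{12}\varepsilon$.*

*Proof.* We first show that $P(Y\ne m(X))\le2V$. If $\lambda\ge\log2$, then (6) gives $V\ge1/2$. Otherwise, every label other than $m(x)$ has loss at least $\log2>\lambda$, and Lemma A.1(b) gives $P(Y\ne m(X))=\rho V$.

At each $x$, place the labels one at a time into whichever of two bins has less $h^*$-mass. The final masses differ by at most $\max_yh_y^*=1-u$, so each is at least $u/2$. Let $J(x)$ be the first bin, and put
$$\chi(x,y)=\mathbf 1\{y\in J(x)\}-\sum_{j\in J(x)}h_j(x),\qquad (g_t)_y=h_y\,(1+t\chi/2).$$
For $|t|\le1$, $g_t$ is a classifier. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, it satisfies the loss bound of Lemma A.3 with $\phi=\chi/2$ and $b=\chi^2/4$.

For $Q\in\{P,Q^*\}$, split $E_Q\chi^2$ into a conditional variance and a squared conditional mean. The first part is at most $Q(Y\ne m(X))$. The second is at most $\varepsilon/2$, by Pinsker's inequality and (7). Thus
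$$E_Pb+E_{Q^*}b\le(3V+\varepsilon)/4\le B:=\max\{V,\varepsilon\},$$
and $\sqrt{\varepsilon/B}\le1$ as required.

Given $X$, under $Q^*$ the variable $\phi$ takes two values at distance $1/2$, each with probability at least $u/2$. So $E_{Q^*}|\phi-c|\ge V/4$ for every $c$. Lemma A.3(b) gives $V\le64\sqrt{\varepsilon\max\{V,\varepsilon\}}$. ∎

**Proof of Theorem 4.1 for CE.** The value $R^*>0$ is the conditional entropy of $Y$ given $X$ under $Q^*$. Fano's inequality gives $R^*\le V\log(eK/V)$. With $z=R^*/V$, this reads
$$z\le1+\log(K/R^*)+\log z\le2\log(K/R^*)+z/2 .$$
Hence $\Phi(R^*)\le4V\lesssim\varepsilon$. ∎

**Proof of Theorem 4.2 for CE.** Fix $x$, and let $r_y=h_y/h_y^*$ where $h_y^*>0$. We bound $\sum_yh_y^*(\log r_y)_+$.

The label $m(x)$ contributes at most $-(1-u)\log(1-u)\le u$. For the other labels use $(\log r)_+\le1+(r-1-\log r)$. The terms $h_y^*(r_y-1-\log r_y)$ are nonnegative and sum to at most $\mathrm{KL}(h^*\|h)$. Averaging under $Q^*$ and using (7),
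$$E_{Q^*}(\ell_{h^*}-\ell_h)_+\le2V+\varepsilon .$$
Lemma A.1(d) then gives $\Pi(h^*)\le2\varepsilon+2V+\lambda$.

By (6), $1/K\le1-V\le e^{-\lambda}$. If $V\le1/2$, then $\lambda\le2V$, and Lemma A.5 gives
$$V\le1/2\quad\Longrightarrow\quad\Pi(h^*)\lesssim\varepsilon.\tag{14}$$
If $V>1/2$, then $\lambda\le\log K\le2V\log K$. In both cases $\Pi(h^*)\lesssim\varepsilon\log K$. ∎

### A.5 THEOREM 4.3 FOR THE BRIER SCORE

The inequality $\Pi^*\le\min\{\Delta,\Pi(\eta)\}$ follows from (1). For the reverse, we may assume $\Delta\ge C_0\varepsilon$ for a sufficiently large absolute constant $C_0$, and must show that $\Pi(\eta)\lesssim\varepsilon$. The implicit constants in the three steps below do not depend on $C_0$. Choose $h^*$ simplex-valued.

Let $\delta=h-\eta$. For a group $Q$, let $\tilde Q$ be the group with density $E_P[\,dQ/dP\mid X]$. It has the input distribution of $Q$ and the conditional label distribution of $P$. Therefore
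$$L_\delta(\tilde Q)=-\|\delta\|_Q^2,\qquad R_Q(\eta)-R_Q(h)=2L_\delta(Q)+\|\delta\|_Q^2.\tag{15}$$
Put $z=1-R^*$. Then $\|h^*\|_{Q^*}^2=z$ and $\|\eta\|_P^2=1-R_0=z+\Delta$.

**Step 1: either (I) $R^*\le4\Delta$, or (II) $z\le\Delta$.**

Suppose both fail. From $R_0\le R(h^*)$ and Lemma A.1(c), we get $\Delta\ge(1-\rho)(R^*-\lambda)$. Hence $\lambda\ge R^*-2\Delta>R^*/2$. By (6) and (13),
$$2\lambda>R^*\ge V\ge\sqrt{\lambda/2}.$$
So $\lambda>1/8$, and $u\ge1/4$ almost surely under $Q^*$.

Since $z>\Delta>\varepsilon$, (7) gives $S(h)\le10z$. Apply (10) with $v=h$, keeping only the coordinate of the realized label on the left. That coordinate is $(1-h_Y^*)h_Y\ge h_Y/4$. By (7) and the Cauchy–Schwarz inequality,
$$z-\sqrt{\varepsilon z}\le E_{Q^*}\langle h^*,h\rangle=E_{Q^*}h_Y\le84\sqrt{10\varepsilon z}.$$
Thus $z\lesssim\varepsilon$, which contradicts $z>C_0\varepsilon$ for large $C_0$.

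In case (I), $\kappa=4$ is valid for every group. In case (II), $\|\eta\|_P^2\le2\Delta$ and $\|h\|_{Q^*}\le2\sqrt\Delta$.

**Step 2: $S(\delta)\lesssim\varepsilon$.**

By (7), it suffices to bound $a=\|\delta\|_{Q^*}$, and we may assume $a\ge\sqrt\varepsilon$. In case (II),
$$R_{Q^*}(h)-R_{\widetilde{Q^*}}(h)=2E_{Q^*}\langle\eta-h^*,h\rangle\le2(a+\sqrt\varepsilon)\cdot2\sqrt\Delta\le8a\sqrt\Delta .$$
So in either case $\kappa=4+8a/\sqrt\Delta$ is valid for $\widetilde{Q^*}$. By (11) and (15), $a^2\le4\kappa\sqrt{3\varepsilon a^2}$. Therefore
$$a\le28\sqrt\varepsilon+56a\sqrt{\varepsilon/\Delta},$$
and $a\le56\sqrt\varepsilon$ for large $C_0$.

In case (II) it also follows that $S(\eta)\lesssim\Delta$, since $\eta=h-\delta$.

**Step 3: if $R_Q(\eta)\ge R_0$, then $F:=(R_Q(\eta)-R_Q(h))_+\lesssim\varepsilon$.**

Let $\kappa$ be valid for both $Q$ and $\tilde Q$. Apply (11) to $\tilde Q$ with $v=\delta$. By (15) and Step 2,
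$$\|\delta\|_Q^2\lesssim\kappa\varepsilon+\sqrt{\kappa\varepsilon}\,\|\delta\|_Q,$$
so $\|\delta\|_Q^2\lesssim\kappa\varepsilon$. Applying (11) to $Q$ now gives $|L_\delta(Q)|\lesssim\kappa\varepsilon$. By (15),
$$F\lesssim\kappa\varepsilon.\tag{16}$$
This settles case (I).

In case (II), put $n=\|\eta\|_Q^2$ and $\kappa=1+(n+F)/\Delta$. This $\kappa$ is valid for both groups, because
$$R_Q(h)\ge R_0-F,\qquad R_{\tilde Q}(h)\ge R_{\tilde Q}(\eta)=1-n\ge R^*-n .$$
Expanding the Brier score gives the identity
$$n=1-R_Q(\eta)-2L_\eta(Q)+2L_\eta(\tilde Q).$$
Here $1-R_Q(\eta)\le1-R_0\le2\Delta$. Since $S(\eta)\lesssim\Delta$ and $n/\kappa\le\Delta$, (11) bounds the last two terms by $O(\kappa\sqrt{\varepsilon\Delta})$. Combining this with (16),
$$\kappa\le3+O\big(\kappa\sqrt{\varepsilon/\Delta}\big).$$
For large $C_0$ we get $\kappa\le6$, and (16) completes the step.

Finally, in any admissible partition, the group on which $\eta$ has the largest risk satisfies $R_Q(\eta)\ge R_0$. Step 3 gives $\max_aR_a(\eta)\le\max_aR_a(h)+O(\varepsilon)$. Hence $\Pi(\eta)\le\Pi(h)+O(\varepsilon)\lesssim\varepsilon$. ∎

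### A.6 THEOREM 4.3 FOR CROSS-ENTROPY

By (1), $\Pi^*\le\min\{\Pi(h^*),M^*\}$. If $\Pi^*<2^{-13}$, we can take $\varepsilon\le2^{-13}$. Lemma A.5 then gives $V\le1/2$, and (14) yields $\Pi(h^*)\lesssim\Pi^*$.

Otherwise take $\varepsilon=\Pi^*+1$, so that $1\le\varepsilon\lesssim\Pi^*$. As before we may assume $\Delta>20\varepsilon$. We show that $M^*\le19\varepsilon$.

We first claim that, for every group $Q$ and every simplex-valued $f$,
$$R_Q(h)\ge R^*-4\Delta\quad\Longrightarrow\quad R_Q(h)-R_Q(f)\le16\varepsilon.\tag{17}$$
The group $Q'=\frac78Q^*+\frac18Q$ is high-risk. The classifier $g=(h+f)/2$ satisfies $\ell_g\le\min\{\ell_h,\ell_f\}+\log2$, so $R(g)\le R_0+2\varepsilon$. By (8),
$$\varepsilon\ge R_{Q'}(h)-R_{Q'}(g)\ge\tfrac18\big(R_Q(h)-R_Q(f)\big)-\log2,$$
which proves (17).

If $R^*\le4\Delta$, then (17) applies to every group, and $M^*\le M(h)\le16\varepsilon$.

Suppose instead that $R^*>4\Delta$, and put $\Lambda=R^*-3\Delta>20\varepsilon$. Split $P$ into two halves at a median of $\ell_h$, randomizing ties. By (2), $h$ has risk at most $R^*+\varepsilon$ on the upper half. Its risk on the lower half is therefore at least $2R_0-R^*-\varepsilon\ge\Lambda$. So the median is at least $\Lambda$, and $P(\ell_h\ge\Lambda)\ge1/2$.

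Let $N=\lfloor\min\{e^\Lambda,1/(2\rho)\}\rfloor\ge1$. At each $x$, every label with loss at least $\Lambda$ has $h$-mass at most $1/N$. Place these labels one at a time into the lightest of $N$ bins. Every bin ends with $h$-mass at most $2/N$.

For some index $j$, the event that $Y$ lies in bin $j$ at $X$ has probability at least $1/(2N)\ge\rho$. Conditioning $P$ on this event gives a group $Q$ with $R_Q(h)\ge\Lambda$. Let $f(x)$ be $h(x)$ conditioned on bin $j$ when that bin has positive mass, and $h(x)$ otherwise. Then $R_Q(h)-R_Q(f)\ge\log(N/2)$. By (17),
$$\min\{e^\Lambda,1/(2\rho)\}\le2N\le4e^{16\varepsilon}<e^\Lambda .$$
Thus $\log(1/\rho)\le16\varepsilon+\log8\le19\varepsilon$.

Finally, the chain rule for relative entropy gives $E_Q\mathrm{KL}(\eta_Q\|\eta)\le\mathrm{KL}(Q\|P)\le\log(1/\rho)$ for every group. Hence $M^*\le M(\eta)\le19\varepsilon$. ∎
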